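# A short proof of the characterization of greedy failure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bang-Jensen, Gutin and Yeo characterized the finite independence systems on which the greedy algorithm, with weights from $\{1,\dots,r\}$ and a suitable breaking of ties, returns the unique heaviest base. We prove both directions of their theorem at once. The key observation is that, once the weights on the base are fixed, the weight functions allowing a given run of the algorithm have a least member. The argument applies to any set of weights. As an application, for the symmetric TSP on $n\ge4$ vertices, the greedy algorithm can be made to return the unique worst tour, with a suitable breaking of ties, exactly when at least $n-2$ different weights are available.

*Keywords:* Greedy algorithm; Independence system; Traveling salesman problem

## 1. Introduction

The greedy algorithm finds a minimum weight base of any matroid. On other independence systems its output can be heavier than every other base. Gutin, Yeo and Zverovich [4] showed this for the traveling salesman problem (TSP), and Gutin and Yeo [2] gave a general sufficient condition that also covers the assignment problem. Bang-Jensen, Gutin and Yeo [1, Theorem 3.1] then found a necessary and sufficient condition for weights in $\{1,\dots,r\}$.

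The proof in [1], the only earlier one that we know of, treats the two implications separately. For sufficiency, it defines a weight function, evaluates it on all bases, and shows by contradiction that the algorithm can follow the intended order. For necessity, it analyses the algorithm again, one weight level at a time, and makes a second count.

The aim of this note is to replace these arguments by a single equivalence. We fix the run of the algorithm and regard the weights as unknowns. Given the weights on the base, the greedy rule imposes just one lower bound on each remaining weight. So only the least weight function needs to be tested, and the condition of [1] is that test written out. No construction has to be checked against the algorithm, and no converse is left to prove.

The least weight function turns out to be the one defined in [1], which has a forerunner in [2], and our one counting step is identity (3) of [1]. Counting by weight levels goes back at least to Korte and Hausmann [5], and comparing an element with the chosen element that blocks it is a standard device in the analysis of greedy algorithms. The simplification comes from obtaining the weights as a least solution. The proof, in Section 3, uses only the definitions.

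Section 4 is an application and is not needed for that proof. For the symmetric TSP with $n\ge4$, it was shown in [1] that the unique worst tour cannot be produced with at most $\lfloor (n-1)/2\rfloor$ different weights, and can be produced with the weights $1,\dots,n-1$. We show that the threshold is $n-2$, whatever the values of the weights. The symmetric TSP was also revisited in [3]. We have not consulted the text of that paper and claim no priority over it.

## 2. Terminology and notation

We follow the notation of [1]. An *independence system* $(E,\mathscr F)$ consists of a finite set $E$ and a non-empty family $\mathscr F$ of subsets of $E$ that is closed under taking subsets. Its *bases* are the maximal members of $\mathscr F$, which need not have equal size. The set of *candidates* for extending $S\in\mathscr F$ is
$$I(S)=\{e\in E-S:\ S\cup\{e\}\in\mathscr F\}.$$
Since $\mathscr F$ is closed under taking subsets, $S\subseteq T\in\mathscr F$ implies $I(S)\supseteq I(T)$.

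Given a weight function $w$ on $E$, write $w(S)=\sum_{e\in S}w(e)$. A base $B$ is the *unique worst base* if $w(B')<w(B)$ for all bases $B'\ne B$. The *greedy algorithm* begins with the empty set and keeps adding a lightest candidate until none is left. It *may produce* $B$ if some way of breaking ties leads to $B$.

An *ordered partitioning* $A_1,\dots,A_r$ of a sequence $x_1,\dots,x_k$ cuts it, from left to right, into $r$ consecutive blocks, some of which may be empty. We put $A_{0,j}=A_1\cup\dots\cup A_j$, with $A_{0,0}=\emptyset$.

## 3. Characterization

**Theorem 3.1** (Bang-Jensen, Gutin and Yeo [1]). *For an independence system $(E,\mathscr F)$ and an integer $r\ge2$, the following are equivalent.*

(a) *For some $w:E\to\{1,\dots,r\}$, the greedy algorithm may produce the unique worst base.*

(b) *Some base $B$ has an ordering $x_1,\dots,x_k$ and an ordered partitioning $A_1,\dots,A_r$ such that every base $B'\neq B$ satisfies*
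$$\sum_{j=0}^{r-1}|I(A_{0,j})\cap B'|<\sum_{j=1}^{r}j\,|A_j|.\tag{1}$$

**Proof.** Discard the elements that lie in no base, as they affect neither statement. Fix a base $B$ and an ordering $x_1,\dots,x_k$ of it. As $m$ goes from $0$ to $k$, the sets $I(\{x_1,\dots,x_m\})$ shrink from $E$ to $\emptyset$. So each $e\in E$ has a last step $t(e)\in\{1,\dots,k\}$ at which it is a candidate:
$$e\in I(\{x_1,\dots,x_m\})\iff m<t(e).\tag{2}$$
By definition, the greedy algorithm may choose $x_1,\dots,x_k$ in this order if and only if $w(x_i)\le w(e)$ whenever $i\le t(e)$. Since $t(x_i)=i$, this is the same as
$$w(x_1)\le\dots\le w(x_k)\qquad\text{and}\qquad w(e)\ge w(x_{t(e)})\ \text{ for all }e\notin B.\tag{3}$$

The first condition says that the sets $A_j=\{x\in B:w(x)=j\}$ form an ordered partitioning. Fix any ordered partitioning, and with it the weights on $B$. Then (3) has the pointwise least solution $w_0(e)=w(x_{t(e)})$, whose values lie in $\{1,\dots,r\}$. All solutions agree on $B$, so one of them makes $B$ the unique worst base if and only if the least one does, that is,
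$$w_0(B')<w_0(B)\quad\text{for all bases }B'\ne B.\tag{4}$$

But (4) is (1). The right-hand sides are equal by the definition of the $A_j$. By (2),
$$e\in I(A_{0,j})\iff x_{t(e)}\notin A_{0,j}\iff j<w_0(e),$$
so the left-hand side of (1) counts each $e\in B'$ exactly $w_0(e)$ times. Letting the base, its ordering and its partitioning vary gives the theorem. □

The argument up to (4) makes no use of the particular values $1,\dots,r$, because $w_0$ takes only values that already occur on $B$. Writing $a_i=w(x_i)$, we have therefore also proved the following.

**Corollary 3.2.** *Let $(E,\mathscr F)$ be an independence system and $W$ a non-empty set of real numbers. The greedy algorithm may produce the unique worst base for some $w:E\to W$ if and only if there are a base $B$, an ordering $x_1,\dots,x_k$ of $B$ and numbers $a_1\le\dots\le a_k$ in $W$ such that, with $t$ as in (2),*
$$\sum_{e\in B'}a_{t(e)}<\sum_{i=1}^k a_i\quad\text{for all bases }B'\ne B.$$

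**Remark.** In a matroid, for $e\notin B$, the element $x_{t(e)}$ is the last element of $B$ in the circuit contained in $B\cup\{e\}$. In that case (3) is the classical circuit condition for a minimum weight base, with the base listed by weight.

## 4. Application to TSP

In the symmetric TSP, $E$ is the edge set of the complete graph $K_n$. The bases are the Hamilton cycles, called *tours*, and the other independent sets are the unions of vertex-disjoint paths.

**Theorem 4.1.** *Let $n\ge4$ and let $W$ be a set of real numbers. The greedy algorithm may produce the unique worst tour for some $w:E(K_n)\to W$ if and only if $|W|\ge n-2$.*

**Proof.** Suppose that $|W|\ge n-2$. Take a tour $B=v_0v_1\dots v_n$, where $v_n=v_0$, and put $x_i=v_{i-1}v_i$. Choose $a_1\le\dots\le a_n$ in $W$ so that $a_i<a_{i+1}$ exactly when $2\le i\le n-2$. For a tour $B'$, let $N_i$ be the number of its edges $e$ with $t(e)\le i$. For $B$ itself this number is $i$. Summing $a_{t(e)}=a_n-\sum_{i=t(e)}^{n-1}(a_{i+1}-a_i)$ over $B$ and over $B'$ gives
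$$\sum_{i=1}^n a_i-\sum_{e\in B'}a_{t(e)}=\sum_{i=2}^{n-2}(a_{i+1}-a_i)(N_i-i).\tag{5}$$

Let $2\le i\le n-2$ and $U_i=\{v_1,\dots,v_{i-1}\}$. Once $x_1,\dots,x_i$ have been chosen, neither $v_0v_i$ nor any edge meeting $U_i$ is a candidate. If the subgraph of $B'$ induced by $U_i$ has $c$ components, then exactly $i-1+c$ edges of $B'$ meet $U_i$. Hence $N_i\ge i$, and equality requires that $U_i$ induce a path in $B'$ and that $v_0v_i\notin B'$.

Thus (5) is positive unless these two conditions hold for all $2\le i\le n-2$. If they do, the neighbours of $v_0$ in $B'$ are $v_1$ and $v_{n-1}$, and every $U_i$ is an initial segment of the path $B'-v_0$ read from $v_1$. This path then begins with $v_1,\dots,v_{n-3}$ and ends with $v_{n-1}$, so $B'=B$. Corollary 3.2 now gives the required weights.

Conversely, suppose that the greedy algorithm produces the unique worst tour $B$. Let $uv$ and $pz$ be vertex-disjoint edges of $B$, both written in the same direction around $B$. Replacing them by $up$ and $vz$ gives another tour, so
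$$w(up)+w(vz)<w(uv)+w(pz).\tag{6}$$
Just before the first of $uv,pz$ is chosen, the current set lies in this other tour, so both new edges are candidates. Therefore
$$w(up),\,w(vz)\ \ge\ \min\{w(uv),w(pz)\}.\tag{7}$$
By (6) and (7), vertex-disjoint edges of $B$ have different weights. As $n\ge4$, a weight that is repeated on $B$ occurs on exactly two edges, and they are consecutive.

Suppose that a repeated weight $b$ is neither the smallest nor the largest on $B$, and let $z$ be the common vertex of its two edges. Then some inner vertex $v$ of the path $B-z$ meets both an edge $uv$ of $B$ lighter than $b$ and an edge of $B$ heavier than $b$. Orient $B$ so that $v$ immediately follows $u$, and let $p$ be the predecessor of $z$. The edges $uv$ and $pz$ are vertex-disjoint.

By (3), just before the first edge of weight $b$ is chosen, the current set consists of the edges of $B$ lighter than $b$. In this set $v$ has degree one and $z$ has degree zero, so $vz$ is a candidate and $w(vz)\ge b=w(pz)$. Also $w(up)\ge w(uv)$ by (7). This contradicts (6).

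Hence only the smallest and the largest weight on $B$ can be repeated, each occurring at most twice, and so $|W|\ge n-2$. □

**Remark.** The ordering along the tour, the estimate $N_i\ge i$ with its equality case, and the exchange of two edges of equal weight come from the proof of Theorem 4.1 in [1]. What is added here is that the values in $W$ are immaterial, that the last two weights may coincide, and that no intermediate weight can be repeated.
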